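# Optimal sampling rates for stochastic mathematical programs with monotone affine hybrid equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C33, 62C20

**Keywords:** Hybrid equilibrium constraints; Sample average approximation; Minimax lower bound; Wasserstein distance

**Abstract.** Liu, Zhang and Lin proved that a penalized sampling method is consistent for stochastic mathematical programs with hybrid equilibrium constraints (SMPHEC). This paper asks how fast any sampling method can approximate the optimal value. We consider Lipschitz objectives and affine constraints whose fixed matrix is positive semidefinite, with a positive definite wait-and-see block. The noise has a density near the uniform one on a $d$-dimensional cube, with Hölder smoothness $\beta\ge0$. If its mean is known and $d\ge3$, the optimal worst-case error from $N$ samples has exact order $(\log N/N)^{(1+\beta)/(d+2\beta)}$. If the mean is unknown and the reduced here-and-now mapping is strictly monotone, the order is $N^{-1/(2d+2)}$, and the penalty method attains it. If either matrix condition is dropped, every method can converge arbitrarily slowly.

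## 1. Introduction

In a mathematical program with equilibrium constraints (MPEC), some of the variables must solve a complementarity system parametrized by the others; see [1]. When the data are random, the lower-level decision may precede the observation ("here-and-now") or follow it ("wait-and-see"); see the survey [2]. Liu, Zhang and Lin [3] combined the two in the model

$$
\begin{aligned}
\min\ \ & \mathbb E[f(x,y,z(\xi),\xi)]\\
\text{s.t.}\ \ & x\in X,\qquad 0\le y\perp \mathbb E[G(x,y,z(\xi),\xi)]\ge0,\\
&0\le z(\xi)\perp H(x,y,z(\xi),\xi)\ge0\quad\text{a.e. }\xi,
\end{aligned}\tag{1.1}
$$

where $y\in\mathbb R^m$, $z\in\mathbb R^s$ and $\xi\in\mathbb R^d$. For $H$ strongly monotone in $z$, they showed that accumulation points of global solutions of a smoothed and penalized sample average approximation (SAA) are almost surely optimal [3, Theorem 5.1]. They gave no rate.

Sample size estimates for the wait-and-see model appear in [4]. For fixed $x$, the constraints of (1.1) form a two-stage stochastic complementarity problem, whose discretization error is bounded in [5] in the strongly monotone linear case. More general estimates [6–8] involve a regularity assumption or an unspecified growth function. The minimax results in [9,10] concern deterministic feasible sets. We know of no earlier minimax rate for (1.1).

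In this paper, problem (1.1) is called *affine* if $X$ is nonempty and compact, $f$ is globally Lipschitz, and

$$
\begin{pmatrix}G\\H\end{pmatrix}=M\begin{pmatrix}y\\z\end{pmatrix}+q(x,\xi),\qquad M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},
$$

with $M$ constant and $q$ affine. An affine problem is called *monotone* if $M$ is positive semidefinite and $M_{22}$ is positive definite. Symmetry is not required. We write $\vartheta(P)$ for the optimal value when $\xi$ has law $P$.

Let $U$ be the uniform law on $\Xi=[-1,1]^d$. Let $\mathcal P_\beta$ consist of the laws $p\,dU$ with $\|p-1\|_\beta\le1/2$. Here $\|\cdot\|_0$ is the supremum norm and, for $\beta>0$, $\|\cdot\|_\beta\ge\|\cdot\|_0$ is the Hölder norm of order $\beta$. A known mean is modeled by the subclass $\mathcal P_\beta^0$ of laws with mean zero. Put

$$
r_N=\Big(\frac{\log N}{N}\Big)^{\frac{1+\beta}{d+2\beta}},\qquad \tau_N=N^{-\frac1{2d+2}}.
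$$

We prove three results.

- **Known mean, $d\ge3$.** For one monotone problem with a linear objective and a unique equilibrium, no estimator of $\vartheta$ has error $o(r_N)$ uniformly on $\mathcal P_\beta^0$. Error $O(r_N)$ is attainable for every monotone problem with $\vartheta(U)$ finite (Theorem 5.2). Thus, for $\beta=0$, accuracy $\varepsilon$ takes $\varepsilon^{-d}\log(1/\varepsilon)$ samples in the worst case, up to constants.
- **Unknown mean.** For monotone problems whose reduced here-and-now mapping is strictly monotone, the worst-case rate on $\mathcal P_\beta$ is $\tau_N$. The method of [3] attains it. On one such problem, no choice of parameters makes that method faster, even under $U$ (Theorem 5.3).
- **Without monotonicity.** If either matrix condition is dropped, no rate can be guaranteed, even for a fixed smooth density with known mean (Theorem 6.1). In particular, the hypotheses of [3, Theorem 5.1] imply no rate.

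Section 2 constructs the hard monotone examples and Section 3 collects known tools. Section 4 describes two approximation methods, whose rates and optimality are established in Section 5. Section 6 gives the examples with no rate.

## 2. Picnic-vendor problem with a random resting place

We adapt the picnic-vendor setting of [3]. A vendor at $a\in[-\frac12,\frac12]^d$ chooses a promotion level $y$ before the hikers' resting place $\xi$ is known. He then sells $(y-\|\xi-a\|_1)_+$ lunches. He takes the least $y\ge0$ at which the expected sales

$$
S_{P,a}(y)=\mathbb E(y-\|\xi-a\|_1)_+
$$

reach a target $u$. This is described by the affine system

$$
\begin{aligned}
&0\le y\perp\mathbb E[z_0-u]\ge0,\\
&0\le z_0\perp z_0+\textstyle\sum_{i=1}^d(z_i^++z_i^-)-y\ge0,\\
&0\le z^\pm\perp d\,\big(z^\pm\mp(\xi-a)\big)\ge0.
\end{aligned}\tag{2.1}
$$

Indeed, the last two lines give $z^\pm=(\pm(\xi-a))_+$ and $z_0=(y-\|\xi-a\|_1)_+$. With $Z^2=d\|z^+\|^2+d\|z^-\|^2$, the quadratic form of $M$ is

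$$
z_0^2+z_0\textstyle\sum_i(z_i^++z_i^-)+Z^2\ \ge\ (1-2^{-1/2})(z_0^2+Z^2).
$$

Hence both matrix conditions hold.

For $P\in\mathcal P_0$, the function $S_{P,a}$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. So (2.1) has the unique solution $y=S_{P,a}^{-1}(u_+)$. For $0\le y\le\frac12$ we have $U(\|\xi-a\|_1\le y)=y^d/d!$, and therefore

$$
S_{U,a}(y)=\frac{y^{d+1}}{(d+1)!},\qquad S_{P,a}'(y)\le\frac{2y^d}{d!},\qquad S_{P,a}(y)\le y^{d+1}.\tag{2.2}
$$

**Example 2.1.** Take two copies of (2.1) with the same target $u$, the first located at $a$ and the second at $0$. The company seeks the location with the greatest advantage over the center. It minimizes $f=y_1-y_2$ over

$$
x=(a,u)\in[-\tfrac12,\tfrac12]^d\times\big[0,\,2^{-d-1}/(d+1)!\big].
$$

Under $U$, (2.2) gives $y_1=y_2$ for every $x$, so $\vartheta(U)=0$.

**Example 2.2.** Take one copy with $a=0$ and with $u$ replaced by $\xi_1$. Let $X$ be a singleton and $f=-y$. Then $\vartheta(P)=-S_{P,0}^{-1}((\mathbb E\xi_1)_+)$, and again $\vartheta(U)=0$.

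## 3. Preliminaries

Throughout, $c$ and $C$ denote positive constants that may depend on the problem, $d$ and $\beta$, but not on $P$ or $N$. An *estimator* $\hat\vartheta_N$ is any measurable function of independent samples $\xi^1,\dots,\xi^N$ from $P$.

We often use the implication

$$
0\le a\perp b\ge0,\quad 0\le a'\perp b'\ge0\quad\Longrightarrow\quad(a_i'-a_i)(b_i'-b_i)\le0\ \text{ for all }i.\tag{3.1}
$$

**Lemma 3.1** ([11]). *Suppose that $z^TM_{22}z\ge\alpha\|z\|^2$ with $\alpha>0$. Then $0\le z\perp M_{22}z+b\ge0$ has a unique solution $\zeta(b)$. The mapping $\zeta$ is globally Lipschitz, and $\|z-\zeta(b)\|\le C\|\min\{z,M_{22}z+b\}\|$ for all $z$ and $b$.*

For a bounded random vector $q=(q_1,q_2)$, define the *reduced mapping*

$$
F_q(y)=\mathbb E[M_{11}y+M_{12}\zeta(M_{21}y+q_2)+q_1].
$$

It is Lipschitz. We write $F_P(x,y)$ when $q=q(x,\xi)$ and $\xi$ has law $P$.

Let $v=(y,z)$, with $y$ deterministic and $z$ a bounded random vector. Then

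$$
\mathbb E[v^TMv]=(\mathbb Ev)^TM(\mathbb Ev)+\mathbb E[(z-\mathbb Ez)^TM_{22}(z-\mathbb Ez)].\tag{3.2}
$$

Apply this to the differences $\Delta$ between two values of $y$ and their wait-and-see responses, for the same $q$. We obtain

$$
\Delta y^T\Delta F_q=(\mathbb E\Delta v)^TM(\mathbb E\Delta v)+\mathbb E[(\Delta z-\mathbb E\Delta z)^TM_{22}(\Delta z-\mathbb E\Delta z)]+\sum_i\mathbb E[-\Delta z_i\Delta H_i].\tag{3.3}
$$

Under the two matrix conditions every term is nonnegative, so $F_q$ is monotone.

**Lemma 3.2** ([12, Sections 2.7 and 2.14]). *Let $V$ be a compact subset of a Euclidean space. Let $\Theta(v,\xi)$ be measurable, bounded by $L$ and $L$-Lipschitz in $v\in V$. Then*

$$
\mathbb E\sup_{v\in V}\Big|\frac1N\sum_\ell\Theta(v,\xi^\ell)-\mathbb E\Theta(v,\xi)\Big|^2\le\frac{C(L,V)}N .
$$

**Lemma 3.3** (Le Cam's method; see [13, Chapter 2]). *Suppose that $\vartheta(P_0)=0$ and $\vartheta(P_j)\le-2r$ for $1\le j\le K$. Let $\chi^2$ be the chi-square divergence of $K^{-1}\sum_{j\ge1}P_j^N$ from $P_0^N$. Then every estimator satisfies*

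$$
\max_{0\le j\le K}P_j^N\big(|\hat\vartheta_N-\vartheta(P_j)|\ge r\big)\ge\tfrac12-\tfrac14\sqrt{\chi^2}.
$$

For compactly supported laws, $W_\infty(P,Q)$ is the least $\eta$ for which some coupling $(\xi,\xi')$ of $P$ and $Q$ has $\|\xi-\xi'\|\le\eta$ almost surely. Let $Z^\eta$ denote the closed $\eta$-neighborhood of a set $Z$.

**Lemma 3.4** ([14]). *If laws $P,Q$ on $\Xi$ satisfy $P(Z)\le Q(Z^\eta)$ for all closed $Z\subseteq\Xi$, then $W_\infty(P,Q)\le\eta$.*

## 4. Approximation methods for SMPHEC

We first recall the method of [3]. Let $\phi(a,b;\mu)=a+b-\sqrt{a^2+b^2+\mu^2}$. This function is globally Lipschitz, and $|\min\{a,b\}|\le2|\phi(a,b;0)|$; see [11].

Let $z_\mu$ solve $\phi(z_i,H_i;\mu)=0$ for all $i$, that is, $z_i,H_i\ge0$ and $z_iH_i=\mu^2/2$. Comparison with the exact response $z$ gives

$$
\alpha\|z_\mu-z\|^2\le(z_\mu-z)^T(H_\mu-H)\le s\mu^2/2.\tag{4.1}
$$

Let $f^N(x,y)$ and $G^N(x,y)$ be the sample averages of $f$ and $G$ evaluated at $z_\mu$, and let $\Psi_i^N=\phi(y_i,G_i^N;\mu)$. The *penalty estimator* is

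$$
\vartheta_N^{\rm pen}=\inf_{x\in X,\ y\in\mathbb R^m}\ f^N(x,y)+\rho\|\Psi^N(x,y)\|^2.\tag{4.2}
$$

The second method uses the known mean, as in moment matching [15]. Take the law $\hat P_N$ of the next lemma, translate it to a law $\tilde P_N$ with mean zero, and use $\vartheta(\tilde P_N)$. For $\beta=0$, this is ordinary SAA on the samples with their average subtracted.

The case $\beta=0$ of the lemma is due to [16,17], and analogues for finite Wasserstein exponents are in [18,19]. We follow their multiscale approach to prove the form needed here.

**Lemma 4.1.** *Let $d\ge3$ and $\beta\ge0$. There is a sample-based law $\hat P_N$ on $\Xi$ with $\sup_{P\in\mathcal P_\beta}\mathbb EW_\infty(P,\hat P_N)\le Cr_N$ for $N\ge2$. For $\beta=0$, the empirical law has this property.*

**Proof.** We may assume that $N$ is large. Divide $\Xi$ into $2^{jd}$ equal cubes. Let $E_j$ be averaging over these cubes, and let $\Pi_j$ be the $L^2(U)$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$. Taylor's theorem gives $\|\Pi_jp-p\|_\infty\le C2^{-j\beta}$.

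The range of $\Pi_j$ has an orthonormal basis of functions supported on single cubes and bounded by $C2^{jd/2}$. Define $\hat p_j$ by replacing the coefficients of $\Pi_jp$ with their sample averages.

Put $h=(L\log N/N)^{1/(d+2\beta)}$ with $L\ge1$, and choose $J$ with $h\le2^{-J}<2h$. Then $2^{Jd}\le N/\log N$. Bernstein's inequality and a union bound over $O(N)$ coefficients show that, with probability at least $1-1/N$,

$$
\|\hat p_j-\Pi_jp\|_\infty\le C(2^{jd}\log N/N)^{1/2}\qquad(j\le J),\tag{4.3}
$$

with $C$ independent of $L$. At $j=J$, the bound is at most $CL^{-1/2}h^\beta$. Fix $L$ large. Then (4.3) implies $\hat p_J\ge1/4$; for $\beta=0$ we use here that $\Pi_Jp\ge1/2$. Note that $\hat p_J$ integrates to one. Set $\hat P_N=\hat p_J\,dU$ if $\hat p_J\ge1/4$, and $\hat P_N=U$ otherwise.

Assume (4.3) and put $e=p-\hat p_J$. For $j\le J$, the function $E_je=E_j(\Pi_jp-\hat p_j)$ obeys the bound in (4.3). For all $j$, we have $\|E_je\|_\infty\le Ch^\beta$. For Lipschitz $\varphi$, the Poincaré inequality on each cube gives

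$$
\begin{aligned}
\int\varphi e\,dU&=\sum_{j\ge0}\int(\varphi-E_j\varphi)E_{j+1}e\,dU\\
&\le C\|\nabla\varphi\|_{L^1(U)}\sum_{j\ge0}2^{-j}\|E_{j+1}e\|_\infty\le\frac\eta4\|\nabla\varphi\|_{L^1(U)},
\end{aligned}
$$

where $\eta=Ch^{1+\beta}$. The last step uses $d\ge3$.

For nonempty closed $Z$, take $\varphi=(\eta-\operatorname{dist}(\cdot,Z))_+=\int_0^\eta\mathbf 1_{Z^t}\,dt$. Then $\|\nabla\varphi\|_{L^1(U)}\le U(Z^\eta\setminus Z)$, so some $t\in[0,\eta]$ satisfies

$$
P(Z^t)-\hat P_N(Z^t)\le\tfrac14U(Z^\eta\setminus Z)\le P(Z^t\setminus Z)+\hat P_N(Z^\eta\setminus Z^t).
$$

Hence $P(Z)\le\hat P_N(Z^\eta)$, and Lemma 3.4 gives $W_\infty(P,\hat P_N)\le Cr_N$.

If $\beta=0$, the empirical law and $\hat P_N$ give the same mass to each cube of level $J$, so their distance is at most $Ch$. Finally, the failure of (4.3) contributes $O(1/N)$ to the expectation. □

## 5. Convergence analysis

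### 5.1. Optimal rate when the mean is known

The solution set of a monotone system can jump under small perturbations, as $0\le y\perp\mathbb Eq_1\ge0$ shows. We prove that it moves in a Lipschitz manner when the mean is preserved, with no assumption of uniqueness or boundedness. Bounds that are similarly independent of weights or scenarios are known for weighted least squares [20] and stochastic integer programs [21].

**Theorem 5.1.** *Suppose that $M$ is positive semidefinite and $M_{22}$ is positive definite. There is a constant $\kappa$, depending only on $M$, with the following property. Let $q,q'$ be bounded random vectors with $\mathbb Eq=\mathbb Eq'$ and $\|q-q'\|\le\eta$ almost surely. If $0\le y\perp F_q(y)\ge0$, then there is $y'$ with*

$$
0\le y'\perp F_{q'}(y')\ge0,\qquad\|y'-y\|\le\kappa\eta.
$$

*Consequently, for every monotone problem and all compactly supported laws $P,Q$ with equal means,*

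$$
\vartheta(Q)\le\vartheta(P)+C\,W_\infty(P,Q).\tag{5.1}
$$

**Proof.** For $\varepsilon>0$, the strongly monotone problem

$$
0\le y_\varepsilon\perp F_{q'}(y_\varepsilon)+\varepsilon(y_\varepsilon-y)\ge0
$$

has a solution. It suffices to prove $\|y_\varepsilon-y\|\le\kappa\eta$ with $\kappa=\kappa(M)$, since any accumulation point as $\varepsilon\downarrow0$ then serves as $y'$.

Suppose that no such $\kappa$ exists. For each $k$, choose an instance with $\|y_\varepsilon-y\|>k\eta$. The probability space and $\varepsilon$ may depend on $k$. Divide the differences of $(y,z)$, $(G,H)$ and $q$ between the two solutions by $\|y_\varepsilon-y\|$. Call the results $v^k=(y^k,z^k)$, $w^k=(G^k,H^k)$ and $\delta^k$. Then

$$
\|y^k\|=1,\qquad w^k=Mv^k+\delta^k,\qquad\mathbb E\delta^k=0,\qquad\|\delta^k\|\le1/k.
$$

The $z^k$ are uniformly bounded by Lemma 3.1. By (3.1),

$$
z_i^kH_i^k\le0\ \text{ a.s.},\qquad y_i^k\,\mathbb EG_i^k<0\ \text{ whenever }y_i^k\ne0.\tag{5.2}
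$$

Passing to a subsequence, let $\mathbb Ev^k\to\bar v=(\bar y,\bar z)$. Then $\|\bar y\|=1$ and $\mathbb Ew^k=M\mathbb Ev^k\to\bar w=(\bar G,\bar H):=M\bar v$.

By (5.2), $\mathbb E[(v^k)^TMv^k]\le-\mathbb E[(v^k)^T\delta^k]\to0$. So (3.2) gives $\bar v^TM\bar v=0$ and $\mathbb E\|z^k-\bar z\|^2\to0$. Also

$$
H^k-\bar H=M_{22}(z^k-\bar z)+e^k,\tag{5.3}
$$

where $e^k=M_{21}(y^k-\bar y)+\delta_2^k\to0$ uniformly. Taking limits in (5.2), we get $\bar v_i\bar w_i\le0$ for all $i$. These products sum to $\bar v^TM\bar v=0$, so all vanish. In particular, $\bar z^T\bar H=0$.

Since $M$ is positive semidefinite, $(M+M^T)\bar v=0$. Thus $\bar v^T\mathbb Ew^k+\bar w^T\mathbb Ev^k=0$ for every $k$. Written in blocks, this is

$$
\big(\bar y^T\mathbb EG^k+\bar G^Ty^k\big)+\mathbb ET^k=0,\qquad T^k:=\bar z^TH^k+\bar H^Tz^k.\tag{5.4}
$$

We show that the left side is negative for large $k$.

If $\bar y_i\ne0$, then $y_i^k$ eventually has the same sign, so $\bar y_i\mathbb EG_i^k<0$ by (5.2). If $\bar G_i\ne0$, then $\mathbb EG_i^k$ eventually has the same sign, so $\bar G_iy_i^k\le0$. As $\bar y\ne0$, the bracket in (5.4) is negative.

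By (5.3), we can fix $\gamma>0$ with the following property. For large $k$, whenever $\|z^k-\bar z\|\le\gamma$, each nonzero entry of $(\bar z,\bar H)$ has the same sign as the corresponding entry of $(z^k,H^k)$. At such outcomes, (5.2) gives $T^k\le0$. At all other outcomes, for large $k$,

$$
(z^k)^TH^k-T^k=(z^k-\bar z)^T(H^k-\bar H)\ge\|z^k-\bar z\|(\alpha\gamma-\|e^k\|)\ge0.
$$

Hence $T^k\le(z^k)^TH^k\le0$ there too. This contradicts (5.4) and proves the first assertion.

To obtain (5.1), couple $P$ and $Q$ optimally and apply this assertion at each feasible $(x,y)$. The variable $x$ is unchanged, while $y$, $z$ and $\xi$ move by at most $CW_\infty(P,Q)$. Since $f$ is Lipschitz, (5.1) follows. □

We next prove the main result.

**Theorem 5.2.** *Let $d\ge3$ and $\beta\ge0$.*

(i) *For Example 2.1, there is $c>0$ such that*

$$
\liminf_{N\to\infty}\ \inf_{\hat\vartheta_N}\ \sup_{P\in\mathcal P_\beta^0}P^N\big(|\hat\vartheta_N-\vartheta(P)|\ge c\,r_N\big)\ge\tfrac12.
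$$

(ii) *For every monotone problem with $\vartheta(U)$ finite and all $N\ge2$,*

$$
\sup_{P\in\mathcal P_\beta^0}\mathbb E|\vartheta(\tilde P_N)-\vartheta(P)|\le Cr_N.
$$

**Proof.** (i) Choose an even function $\psi\in C_c^\infty((-1,1)^d)$ with

$$
|\psi|\le1,\qquad\int\psi\,dU=0,\qquad c_0:=\int(1-\|t\|_1)_+\psi(t)\,dU(t)>0.
$$

A difference of two even bumps of equal mass, the first concentrated near $0$, has these properties after scaling.

Let $h=(\log N/N)^{1/(d+2\beta)}$. For large $N$, there are $K\ge ch^{-d}$ nonzero points $a\in2h\mathbb Z^d\cap[-\frac12,\frac12]^d$. For each, let $P_a$ have density

$$
p_a(\xi)=1+\varepsilon h^\beta\psi((\xi-a)/h).
$$

Since $\psi$ is even with integral zero, $P_a$ has mean zero. Fix $\varepsilon>0$, independent of $N$, so small that $P_a\in\mathcal P_\beta^0$ and $\varepsilon^2<d/(d+2\beta)$.

Under $P_a$, let the company choose the location $a$ and the target $u=h^{d+1}/(d+1)!$. The perturbation vanishes on $\{\|\xi\|_1<h\}$, so $y_2=h$. For the first vendor,

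$$
S_{P_a,a}(h)=u+\varepsilon c_0h^{d+1+\beta}.
$$

Hence $y_1<h$, and (2.2) gives $\varepsilon c_0h^{d+1+\beta}\le(2h^d/d!)(h-y_1)$. It follows that

$$
\vartheta(P_a)\le y_1-y_2\le-\tfrac12\varepsilon c_0\,d!\;r_N,\qquad\text{whereas}\quad\vartheta(U)=0.
$$

The perturbations have disjoint supports. Thus $\int p_ap_{a'}\,dU=1$ for $a\ne a'$, while $\int p_a^2\,dU\le1+\varepsilon^2h^{d+2\beta}$. The divergence of $K^{-1}\sum_aP_a^N$ from $U^N$ therefore satisfies

$$
\chi^2\le K^{-1}(1+\varepsilon^2h^{d+2\beta})^N\le Ch^dN^{\varepsilon^2}\to0.
$$

Lemma 3.3 gives (i).

(ii) By (5.1), $\vartheta$ is finite at every compactly supported law with mean zero. The mean of $\hat P_N$ has norm at most $W_\infty(P,\hat P_N)$, so $W_\infty(P,\tilde P_N)\le2W_\infty(P,\hat P_N)$. Apply (5.1) in both directions, and then Lemma 4.1. □

Both kinds of constraints are needed for this slow rate when the objective is linear. If $s=0$, such a problem depends only on the mean. If $m=0$, SAA has error $O(N^{-1/2})$ by Lemma 3.2.

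### 5.2. Optimal rate when the mean is unknown

Call a monotone problem *strictly monotone* if $F_P(x,\cdot)$ is strictly monotone on $\mathbb R_+^m$ for all $x\in X$ and $P\in\mathcal P_0$. Both examples of Section 2 are strictly monotone. Put $\theta=1/(d+1)$ and $\Psi_i(x,y)=\phi(y_i,F_{P,i}(x,y);0)$.

**Lemma 5.1.** *For a strictly monotone problem, each $x\in X$ and $P\in\mathcal P_0$ determine a unique equilibrium $y_P(x)$, and*

$$
\|y-y_P(x)\|\le C\big(\|\Psi(x,y)\|^\theta+\|\Psi(x,y)\|\big),\qquad y\in\mathbb R^m.\tag{5.5}
$$

**Proof.** We first show that, for $y,y'\ge0$ and $t=\|y'-y\|$,

$$
(y'-y)^T\big(F_P(x,y')-F_P(x,y)\big)\ge c\,t^2\min\{t^d,1\}.\tag{5.6}
$$

Otherwise there is a sequence of quadruples $(P,x,y,y')$ with $t>0$ along which every term in (3.3) is $o(t^2\min\{t^d,1\})$.

The function $\sigma=\Delta z/t$ is bounded and $(C/t)$-Lipschitz on $\Xi$. If $\|\sigma-\mathbb E\sigma\|\ge\gamma$ at some point, then $\|\sigma-\mathbb E\sigma\|\ge\gamma/2$ on a set of probability at least $c_\gamma\min\{t^d,1\}$. So the second term of (3.3) forces $\sigma-\mathbb E\sigma\to0$ uniformly. Along a subsequence, $(\Delta y,\Delta z,\Delta H)/t$ therefore converges uniformly to a constant $(\bar y,\bar z,\bar H)$. With $\bar v=(\bar y,\bar z)$, we have $\|\bar y\|=1$ and $\bar H=M_{21}\bar y+M_{22}\bar z$. The other terms of (3.3) give

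$$
\bar v^TM\bar v=0,\qquad\bar z_i\bar H_i=0\ \text{ for all }i.\tag{5.7}
$$

Let $(y^\circ,z^\circ,H^\circ)$ be the average of the two triples $(y,z,H)$ and $(y',z',H')$. Then $z_i^\circ H_i^\circ=-\Delta z_i\Delta H_i/4=o(t^2)$ uniformly. By Lemma 3.1, the exact response $(z^*,H^*)$ at $y^\circ$ is uniformly within $o(t)$ of $(z^\circ,H^\circ)$.

The average of two nonnegative numbers is at least half their distance. So, far along the sequence, each entry of $(y^\circ,z^*,H^*)$ corresponding to a nonzero entry of $(\bar y,\bar z,\bar H)$ is at least $ct$ throughout $\Xi$. Fix such a quadruple. For small $\lambda>0$, the triple

$$
(y^\circ,z^*,H^*)+\lambda(\bar y,\bar z,\bar H)
$$

is nonnegative and has the same zero entries as $(y^\circ,z^*,H^*)$. It is therefore the exact response at $y^\circ+\lambda\bar y$. By (5.7), the right side of (3.3) vanishes for the pair $y^\circ$, $y^\circ+\lambda\bar y$. This contradicts strict monotonicity and proves (5.6).

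By (5.6), $F_P(x,\cdot)$ is coercive on $\mathbb R_+^m$, so $y_P(x)$ exists and is unique [11]. The rest is the usual natural-residual argument. Let $y\ge0$, $t=\|y-y_P(x)\|$ and $r=\min\{y,F_P(x,y)\}$. The pair $(y-r,F_P(x,y)-r)$ is complementary. Comparing it with the equilibrium by (3.1), we get

$$
\Delta y^T\Delta F_P\le r^T(\Delta y+\Delta F_P)\le Ct\|r\|.
$$

With (5.6), this gives $\min\{t^{d+1},t\}\le C\|r\|$. For general $y$, apply this bound to $y_+$, noting that $\|y-y_+\|\le\|r\|$ and that $r$ is Lipschitz in $y$. Since $\|r\|\le2\|\Psi\|$, we obtain (5.5). □

**Theorem 5.3.** *Let $d\ge1$ and $\beta\ge0$.*

(i) *For Example 2.2 and all large $N$, every estimator satisfies*

$$
\sup_{P\in\mathcal P_\beta}P^N\big(|\hat\vartheta_N-\vartheta(P)|\ge\tau_N/4\big)\ge3/8.
$$

(ii) *For every strictly monotone problem, the choices $\rho=N\tau_N$ and $\mu=1/N$ give*

$$
\sup_{P\in\mathcal P_0}\mathbb E|\vartheta_N^{\rm pen}-\vartheta(P)|\le C\tau_N.
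$$

(iii) *For Example 2.2 under $U$ and all large $N$, with probability at least $1/3$ we have $\vartheta_N^{\rm pen}\le\vartheta(U)-c\tau_N$ simultaneously for all $\rho>0$ and $\mu\ge0$.*

**Proof.** (i) Let $\nu=N^{-1/2}/4$ and let $P$ have density $1+3\nu\xi_1$. For large $N$, we have $P\in\mathcal P_\beta$ and $\mathbb E\xi_1=\nu$. By (2.2), $\vartheta(P)\le-\nu^\theta\le-\tau_N/2$. The divergence of $P^N$ from $U^N$ is $(1+3\nu^2)^N-1\le e^{3/16}-1<1/4$. Apply Lemma 3.3.

(ii) By (5.5) at $y=0$, the equilibria are uniformly bounded. It then follows from (5.5) that $\|\Psi(x,y)\|\ge c\|y\|-C$. The integrands are uniformly Lipschitz in $\xi$, so (4.1) gives $\|\Psi^N-\Psi\|\le C$ everywhere.

The objective in (4.2) is thus at most $C\rho$ at $y=0$, and at least $\rho(c\|y\|-C)_+^2-C(1+\|y\|)$ in general. Since $\rho\ge1$, we may restrict $y$ to a fixed ball containing all equilibria.

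Let $f_P(x,y)$ be the true expected objective. Let $\varepsilon_N$ be the supremum of $|f^N-f_P|+\|\Psi^N-\Psi\|$ over $X$ and this ball. Lemma 3.2 and (4.1) give $\mathbb E\varepsilon_N^2\le C/N$. Evaluating (4.2) at true equilibria yields

$$
\vartheta_N^{\rm pen}\le\vartheta(P)+\varepsilon_N+\rho\varepsilon_N^2.
$$

Conversely, put $\sigma=\|\Psi^N(x,y)\|$. Since $\Psi$ is bounded on the ball, (5.5) gives

$$
\begin{aligned}
f^N+\rho\sigma^2&\ge\vartheta(P)-\varepsilon_N-C(\sigma+\varepsilon_N)^\theta+\rho\sigma^2\\
&\ge\vartheta(P)-\varepsilon_N-C\varepsilon_N^\theta-C\rho^{-1/(2d+1)},
\end{aligned}
$$

where we minimized over $\sigma\ge0$. Finally, $\rho/N=N^{-\theta/2}=\rho^{-1/(2d+1)}=\tau_N$.

(iii) Put $h=c\tau_N$. Let $\pi_N$ be the fraction of samples with $\|\xi^\ell\|_1<3h$, and let $\nu_N$ be the sample mean of $\xi_1$. Then $\mathbb E\pi_N\le5h^d$, so $\mathbb E[h\pi_N]\le5c^{d+1}N^{-1/2}$. By Markov's inequality and the central limit theorem, for small $c$ and large $N$ the event

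$$
\pi_N\le\tfrac12,\qquad h\pi_N<\nu_N\tag{5.8}
$$

has probability at least $1/3$.

At $y=h$, the smoothed solution of (2.1) satisfies $z_0H_0=\mu^2/2$ and $H_0\ge z_0+\|\xi\|_1-h$. Hence $z_0\le\mu^2/(4h)$ when $\|\xi\|_1\ge3h$, and $z_0\le h+\mu^2/(2h)$ always. On the event (5.8),

$$
G^N(h)\le\frac{\mu^2}{4h}+\pi_N\Big(h+\frac{\mu^2}{2h}\Big)-\nu_N<\frac{\mu^2}{2h}.
$$

Thus $\Psi^N(h)<0$. As $y\to\infty$, we have $G^N(y)\to\infty$, so $\Psi^N(y)$ becomes positive. Therefore $\Psi^N$ vanishes at some $y>h$, and $\vartheta_N^{\rm pen}\le-y<-h$. □

By the law of the iterated logarithm, the parameters in (ii) satisfy conditions (5.1)–(5.2) of [3]. Part (iii) and Theorem 5.2 show that, for $d\ge3$ and a known mean, recentering the samples achieves an improvement that no tuning of $\rho$ and $\mu$ can provide.

## 6. Examples with arbitrarily slow convergence

We now remove the two matrix conditions in turn. In both examples, $d=1$, $X=[\frac14,\frac12]$ and $f=x-y$.

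**Example 6.1.** For $\delta>0$, consider

$$
\begin{aligned}
&0\le y\perp\mathbb E[y-1+z_3+\delta(z_1-z_2)]\ge0,\qquad 0\le z_3\perp z_3+y-1\ge0,\\
&0\le z_1\perp z_1+x-\xi\ge0,\qquad0\le z_2\perp z_2+x+\xi\ge0.
\end{aligned}
$$

Both $M_{11}$ and $M_{22}$ are identity matrices, and $M$ is within $O(\delta)$ of a positive semidefinite matrix.

**Example 6.2.** With wait-and-see variables $z_1,z_2,\lambda_1,\lambda_2$, consider

$$
\begin{aligned}
&0\le y\perp\mathbb E[\lambda_1-\lambda_2]\ge0,\\
&0\le z_1\perp\lambda_1+x-\xi\ge0,\qquad0\le\lambda_1\perp1-y-z_1\ge0,\\
&0\le z_2\perp\lambda_2+x+\xi\ge0,\qquad0\le\lambda_2\perp y-z_2\ge0.
\end{aligned}
$$

Here $M$ is skew-symmetric, hence positive semidefinite. Like the vendor model in [3], this is the optimality system of a two-stage linear program.

The next proof uses the multiscale technique familiar from slow-rate theorems in statistics [22].

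**Theorem 6.1.** *Consider either example. Let $\beta\ge0$, let $\gamma_N\to0$ be positive, and let $(\hat\vartheta_N)$ be any sequence of estimators. Then there is $P\in\mathcal P_\beta^0$ with a $C^\infty$ density such that, with probability one, $|\hat\vartheta_N-\vartheta(P)|>\gamma_N$ for infinitely many $N$.*

**Proof.** Choose increasing integers $N_j$, $j\ge2$, with $\gamma_{N_j}\le4^{-j}$. For $t\in[\frac14,\frac12)$, let $I_j(t)$ be the half-open dyadic interval of length $2^{-j}$ containing $t$. Let $\omega(u)=e^{-1/u}$ for $u>0$ and $\omega(0)=0$. Choose a nonnegative $\psi\in C_c^\infty((0,1))$ equal to $1$ on $X$, and put

$$
\Gamma_t(x)=\varepsilon\psi(x)\sum_{j\ge2}\frac{\omega(\operatorname{dist}(x,I_j(t)))}{2^jN_j}.
$$

The numerators are bounded in each $C^k$ norm, uniformly in $j$ and $t$. Thus $\Gamma_t$ is smooth and nonnegative, and its only zero in $X$ is $t$. For small $\varepsilon$, the law $P_t=(1+2\Gamma_t'')\,dU$ belongs to $\mathcal P_\beta^0$. Integration by parts gives

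$$
\mathbb E[(\xi-x)_+-(-\xi-x)_+]=\Gamma_t(x),\qquad x\in X.
$$

In Example 6.1, the first constraint becomes $0\le y\perp(y-1)_++\delta\Gamma_t(x)\ge0$. So $y>0$ forces $x=t$ and $y\le1$, and $(x,y)=(t,1)$ is feasible.

In Example 6.2, we always have $y\le1$ and $\lambda_1\ge(\xi-x)_+$. If $y>0$, then $\lambda_2=(-\xi-x)_+$, so $0=\mathbb E[\lambda_1-\lambda_2]\ge\Gamma_t(x)$ and $x=t$. The point $(t,1)$ is feasible with $\lambda_1=(\xi-t)_+$, $\lambda_2=(-\xi-t)_+$, $z_1=0$ and $z_2=\mathbf 1_{\{\xi<-t\}}$.

In both cases, $\vartheta(P_t)=t-1$.

If $t,t'$ lie in the same dyadic interval $I$ of length $2^{-j}$, then the terms of $\Gamma_t$ and $\Gamma_{t'}$ agree up to index $j$. The total variation distance between $P_t^{N_j}$ and $P_{t'}^{N_j}$ is therefore at most

$$
CN_j\sum_{i>j}2^{-i}N_i^{-1}\le C2^{-j}.
$$

For any fixed value of the estimator, the points $t\in I$ with $|\hat\vartheta_{N_j}-(t-1)|\le4^{-j}$ occupy at most a fraction $2^{1-j}$ of $I$. Replacing the sampling law by a single $P_{t'}^{N_j}$ on each $I$, we obtain

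$$
\int_{1/4}^{1/2}P_t^{N_j}\big(|\hat\vartheta_{N_j}-\vartheta(P_t)|\le\gamma_{N_j}\big)\,dt\le C2^{-j}.
$$

These probabilities are thus summable in $j$ for almost every $t$. The Borel–Cantelli lemma completes the proof. □

Theorem 5.1 of [3] also asks that $f$ be dominated by an integrable function. Replacing $f$ by $\arctan(x-y)$ in Example 6.1 meets this requirement. The optimal value becomes $\arctan(t-1)$, and only the constants in the proof change.

## 7. Conclusions

Under the hypotheses of [3], no sampling method has a guaranteed rate. For monotone affine problems with a known mean and $d\ge3$, the optimal worst-case rate on $\mathcal P_\beta^0$ is $(\log N/N)^{(1+\beta)/(d+2\beta)}$. For strictly monotone problems with an unknown mean, the rate on $\mathcal P_\beta$ is $N^{-1/(2d+2)}$, and the method of [3] attains it.

The lower bounds concern methods that learn the law through samples, and the upper bounds assume that the approximate problems are solved globally. The exact known-mean rate for $d\le2$, random matrices $M$, and rates for stationary points are not treated here.
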